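# Dynamic High-Dimensional Facility Location with Hard Capacities and Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fully dynamic facility location with arbitrary opening costs, arbitrary hard capacities, client penalties and a budget of outliers. For every constant $\epsilon>0$, we give a randomized algorithm in $d$-dimensional Euclidean space with a constant approximation ratio, $O(n^\epsilon)$ amortized recourse and $\mathrm{poly}(d)\cdot n^{\epsilon}$ amortized update time. It violates neither the capacities nor the outlier budget, and it works against an adaptive adversary. This answers a question of Bhattacharya, Costa, Lattanzi, Łącki and Parotsidis (2026), whose algorithm handles the uncapacitated problem. The polynomial dependence on $n$ cannot be removed: with hard capacities, every constant approximation needs polynomial recourse, even on a line.

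## 1. Introduction

In facility location one opens some facilities and connects clients to them, trading opening costs against distances. When clients come and go, the solution has to be repaired after each change, quickly and with few reassignments. A line of work on this problem (Cohen-Addad et al., 2019; Guo et al., 2020; Bhattacharya et al., 2022; 2024) led to the algorithm of Bhattacharya et al. (2026). It maintains a constant approximation for non-uniform opening costs in high-dimensional Euclidean space, with an arbitrarily small polynomial update time.

These algorithms let a facility serve any number of clients, and they serve every client. Bhattacharya et al. (2026) ask for an extension to the capacitated, prize-collecting or robust settings. Hard capacities change the problem substantially. The nearest open facility may be full, so the assignment becomes a minimum-cost matching, and one update can propagate along a long alternating path. The standard LP has an unbounded integrality gap, which rules out dual fitting against it. With outliers as well, even a *static polynomial-time* constant approximation was found only recently (Dabas, 2026). We handle all three extensions at once.

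**Problem Definition.** Each facility $i\in F$ has an opening cost $f_i\ge 0$ and an integer capacity $u_i\geq 1$. Each client $j\in D$ has a penalty $\pi_j\in[0,\infty]$, and there is an integer outlier budget $z\ge0$. A solution assigns some clients to facilities, at most $u_i$ to facility $i$, and declares at most $z$ other clients to be outliers. It pays the opening costs of the facilities it uses, the distances $\mathrm{dist}(i,j)$ of its assignments, and the penalties of the remaining clients.

An *update* inserts or deletes a client, changes $z$ by one, or changes one capacity by one. A facility is inserted with capacity one and is deleted when its capacity reaches zero. The *recourse* counts the clients whose status changes and the facilities that open or close.

Let $n$ be an upper bound on $|F|+|D|$. We assume that the instance is always feasible. As in prior work, all nonzero distances, opening costs and finite penalties lie in $[1,\mathrm{poly}(n)]$.

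**Our Results.**

**Theorem 1.1.** *For every constant $\epsilon\in(0,1/2]$, there is a randomized algorithm for dynamic facility location with hard capacities, penalties and outliers in $d$-dimensional Euclidean space with approximation ratio $(1/\epsilon)^{O(1/\epsilon)}$, amortized recourse $O(n^\epsilon)$ and amortized update time $\mathrm{poly}(d)\cdot n^\epsilon$. Preprocessing takes $\mathrm{poly}(d)\cdot n^{1+\epsilon}$ time. The guarantees hold with high probability throughout any polynomially long update sequence chosen by an adaptive adversary.*

The uncapacitated problem admits logarithmic recourse. The next theorem shows that the capacitated problem does not, and it determines the exponent up to a polynomial.

**Theorem 1.2.** *Suppose that only clients are updated and that all penalties are infinite.*

*(a) In every metric space there is a deterministic algorithm with approximation ratio $O(1/\epsilon)$, amortized recourse $O(n^\epsilon/\epsilon)$ and polynomial update time.*

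*(b) For every constant $\gamma\ge1$, maintaining a $\gamma$-approximation requires amortized recourse $n^{\Omega(1/\gamma^2)}$, whatever the running time. This holds on a line, with unit capacities, zero opening costs and no outliers.*

**Remarks.** Theorem 1.1 uses the geometry only through a dynamic approximate nearest-neighbor oracle. With a linear scan as the oracle, it gives update time $O(n^{1+\epsilon})$ in every metric space. Its ratio is exponential in $1/\epsilon$, whereas Bhattacharya et al. (2026) obtain $O(1/\epsilon)$ without capacities. We do not know whether this loss is necessary.

**Some Relevant Prior Work.** The published static constant approximations for general hard capacities use local search (Pál et al., 2001; Bansal et al., 2012; Dabas, 2026) or a strengthened LP (An et al., 2017). They solve polynomially many flow problems or LPs on the whole instance. Cygan et al. (2018) obtain a polylogarithmic competitive ratio under deletions when costs and capacities are uniform. We know of no earlier constant approximation with sublinear update time for the general problem.

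Unit capacities and zero opening costs give dynamic minimum-cost bipartite matching. For that case, Gupta et al. (2020) obtain ratio $O(\log n)$ with logarithmic recourse. With update time about $n^\epsilon$, the published ratios are $O(1/\epsilon)$ in the plane (Goranci et al., 2025a) and $O_\epsilon(\log n)$ in high dimension (Goranci et al., 2025b).

### 1.1. Our Technical Contributions

We split the solution into $O(1/\epsilon)$ layers. Layer $h$ has at most about $\tau^{h+1}$ clients, where $\tau=n^{\Theta(\epsilon)}$, and is rebuilt every $\tau^h$ updates. Serving most clients and recursing on the rest is used for static matching by Agarwal & Sharathkumar (2014). Lazily rebuilt layers are also a familiar tool (Bhattacharya et al., 2023). The difficulty lies in rebuilding a layer. We must serve about $N$ additional clients at nearly the least cost, in time close to $N$, although there may be $n$ unserved clients and $n$ facilities to choose from. This takes two new ingredients.

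The first is a *kernel*: a subinstance with about $N$ clients and about $N$ units of capacity that still contains a good solution. We extract it by repeatedly querying a capacitated form of the cheapest cluster oracle of Bhattacharya et al. (2026). Each facility is picked at most once, but each client may be reused a bounded number of times.

The second is a near-linear-time solver for the kernel. Its outline follows earlier work: the exchange forest of Pál et al. (2001), the random choice of moves of Charikar & Guha (1999), and the signed Lagrangian bound and merging step of Dabas (2026). The bottleneck in this outline is deciding whether to add a facility, which takes one global flow computation per facility. We show that a *single* flow computation evaluates a sparse random sample of the facilities simultaneously. Submodularity ensures that useless facilities in the sample cannot hide the value of the useful ones.

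## 2. Our Dynamic Algorithm

We round all distances, costs and penalties up to integers. This preserves the triangle inequality and loses a factor of at most 2. We then remove the penalties by a dynamic version of a reduction of Dabas & Gupta (2022).

**Lemma 2.1.** *Penalties can be eliminated with no loss in the ratio, a constant factor in $n$ and in the recourse, and a logarithmic factor in the update time.*

*Proof.* For each client $j$ with $\pi_j<\infty$, add a facility $\hat\jmath$ at its location, with capacity one and cost $\pi_j$. Insert it just before $j$ and delete it just after $j$. The new instance has no larger optimum.

Given a solution of the new instance, draw an arc $j\to k$ when $j$ is assigned to $\hat k$. The arcs form disjoint paths and cycles. Every client with an incoming arc pays its penalty, which the solution has already paid as an opening cost. The first client of each path takes the status of the last, which is either an outlier or assigned to a real facility. Real loads and the number of outliers are unchanged, and by the triangle inequality the cost does not increase. One reassignment changes $O(1)$ arcs and hence $O(1)$ statuses. Balanced search trees maintain the paths and cycles. $\square$

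The task is now to serve $K:=\max(0,|D|-z)$ clients. We view facility $i$ as $u_i$ *slots*, so a solution is a matching $M$ between clients and slots. The algorithm itself stores only loads and assignments. Let $\mathrm{conn}(M)$ be the total length of $M$, and let $\mathrm{cost}(M)$ also include the opening costs of the facilities that $M$ uses. Let $\mathrm{Opt}(q)$ be the least cost of a matching of size $q$. It is nondecreasing in $q$, and we write $\mathrm{Opt}:=\mathrm{Opt}(K)$.

If $|M'|=|M|+N$, then $M\oplus M'$ contains at least $N$ disjoint *augmenting paths*, each joining a client and a slot that are unmatched in $M$. To *switch* a component of $M\oplus M'$ is to replace its $M$-edges by its $M'$-edges.

Fix a small constant $\delta>0$, and put $\tau:=\lceil n^\delta\rceil$, $L:=\lceil1/\delta\rceil$ and $\lambda:=108\tau$. The notation $O^*(\cdot)$ hides a factor $\tau^{O(1)}$ whose exponent is an absolute constant. In particular it hides $n^{o(1)}$ factors.

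### 2.1. Invariants and Intuition

Our solution is a union of vertex-disjoint matchings $M_L,\dots,M_0$, called *layers*. We write $M_{\ge h}$ and $M_{>h}$ for the corresponding unions. Between two rebuilds a layer only loses edges. Let $c_h$ be the cost of $M_h$ when it was last built. We maintain two invariants for every $h$, where $\alpha$ is the constant in Lemma 2.7.

**Invariant 2.2.** $K-|M_{\ge h}|\le5(\tau^h-1)$.

**Invariant 2.3.** $c_h\le\alpha\big(\mathrm{Opt}+\sum_{g>h}c_g\big)$.

Each layer deliberately serves slightly too few clients. Its cost then stays bounded in terms of the optimum until its next rebuild, even if deletions make the optimum drop sharply.

**Observation 2.4.** *If both invariants hold, the solution is feasible and costs at most $(1+\alpha)^{L+1}\,\mathrm{Opt}$.*

*Proof.* Feasibility is Invariant 2.2 for $h=0$. By Invariant 2.3, including one more layer multiplies $\mathrm{Opt}+\sum_g c_g$ by at most $1+\alpha$. $\square$

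### 2.2. Two Dynamic Data Structures

We use the following result, in the form stated as Theorem C.1 of Bhattacharya et al. (2026).

**Theorem 2.5** (Bateni et al., 2024). *For every sufficiently large constant $c$, there is a data structure for $n$ points in $\mathbb R^d$ with polynomially bounded aspect ratio that supports insertions, deletions and $c$-approximate nearest-neighbor queries in amortized time $T_{\rm nn}=\mathrm{poly}(d)\cdot n^{O(1/c^2)}$. It is correct with high probability against an adaptive adversary.*

For integer $c$, its answers remain $c$-approximate after rounding. From now on, an operation of this oracle or a distance evaluation counts as one step.

**Cover Oracle.** This structure maintains a family of subsets of $F\cup D$, called *cells*. Each cell $Q$ has an integer *width* $w(Q)\ge\mathrm{diam}(Q)$.

**Lemma 2.6.** *There is an integer $\kappa=O(c^2/\delta)$ for which we can maintain cells, in $O^*(1)$ amortized steps per update, with the following properties. Every point lies in $O^*(1)$ cells. Every nonempty $Y\subseteq F\cup D$ is contained in a cell of width at most $\kappa\cdot\mathrm{diam}(Y)$.*

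**Extension Oracle.** The *residual instance* consists of the unmatched clients and the free slots, with the original opening costs. We write $\mathrm{Opt}_{\rm res}(N)$ for its least cost of a matching of size $N$.

**Lemma 2.7.** *There is a data structure that takes $O^*(1)$ steps per change to the cells, the instance or the solution, and supports the following query. Given $N\geq1$ with $\mathrm{Opt}_{\rm res}(N)<\infty$, $\mathrm{Extend}(N)$ takes $O^*(N)$ steps. With high probability it returns a matching in the residual instance whose size lies in $[N-N/(6\tau),\,N]$ and whose cost is at most $\alpha\cdot\mathrm{Opt}_{\rm res}(N)$, where $\alpha=O(\kappa^4)$. Each query uses fresh randomness.*

Lemma 2.6 is proved in Appendix A, and Lemma 2.7 in Appendices B and C.

### 2.3. Handling an Update

At time $t\ge1$ we apply the $t$-th update. If it removes a matched client or slot, we delete that edge from its layer. We then run Algorithm 1. Preprocessing runs Algorithm 1 with $t=0$.

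> **Algorithm 1: Rebuild$(t)$**
>
> 1. Let $g\le L$ be the largest integer such that $\tau^g$ divides $t$.
> 2. Empty the layers $M_g,\dots,M_0$.
> 3. For $h=g,g-1,\dots,0$: set $N_h\leftarrow K-2(\tau^h-1)-|M_{>h}|$, and if $N_h>0$, set $M_h\leftarrow\mathrm{Extend}(N_h)$.

### 2.4. Analysis: Proof of Theorem 1.1

We condition on the success of all randomized subroutines. Since $\mathrm{Extend}$ uses fresh randomness and Theorem 2.5 allows adaptive inputs, this has high probability against an adaptive adversary.

**Lemma 2.8.** *Every call to $\mathrm{Extend}$ has $\mathrm{Opt}_{\rm res}(N_h)<\infty$, and Invariant 2.3 holds.*

*Proof.* Let $t'$ be the current time. Suppose that layer $h$ was last built at time $t$, with $N_h>0$; otherwise $c_h=0$. Then $t'-t\le\tau^h-1$.

Take an optimal solution at time $t'$ and undo the updates since time $t$. Undoing one update destroys at most one edge and changes $K$ by at most one. Hence the instance at time $t$ has a matching $M^*$ of size $K_t-2(\tau^h-1)$ whose cost is at most the current value of $\mathrm{Opt}$.

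Let $M$ be $M_{>h}$ as it was at time $t$. The higher layers have not been rebuilt since, so $\mathrm{conn}(M)\le\sum_{g>h}c_g$. Take $N_h$ augmenting paths of $M\oplus M^*$ and match the two endpoints of each path to each other. This is a matching in the residual instance, and it uses only facilities of $M^*$. By the triangle inequality,
$$\mathrm{Opt}_{\rm res}(N_h)\le\mathrm{cost}(M^*)+\mathrm{conn}(M)\le \mathrm{Opt}+\sum_{g>h}c_g .$$
Lemma 2.7 now gives the invariant. $\square$

**Lemma 2.9.** *We always have $N_h\le5\tau^{h+1}$, and Invariant 2.2 holds.*

*Proof.* We use downward induction on $h$. We have $N_L\le n\le\tau^L$. For $h<L$, the invariant for $h+1$ gives $N_h\le5\tau^{h+1}$.

So $\mathrm{Extend}$ falls short of $N_h$ by less than $\tau^h$, and hence by at most $\tau^h-1$. Just after the rebuild we therefore have $K-|M_{\ge h}|\le3(\tau^h-1)$. Each of the next $\tau^h-1$ updates increases the left side by at most 2. $\square$

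Layer $h$ has at most $5\tau^{h+1}$ edges and is rebuilt once every $\tau^h$ updates. The amortized recourse is thus $O(L\tau)$, and the amortized update time is $O^*(T_{\rm nn})$. Preprocessing takes $O^*(nT_{\rm nn})$ time. By Observation 2.4 the ratio is $(c/\delta)^{O(1/\delta)}$. Taking $\delta$ to be a small constant multiple of $\epsilon$ and $c=\Theta(1/\sqrt\epsilon)$ proves Theorem 1.1. $\square$

## 3. Discussion and Open Problems

Hard capacities, penalties and outliers are together compatible with a constant ratio and $n^\epsilon$ update time, and capacities force polynomial recourse. Three questions remain:

1. Can the ratio in Theorem 1.1 be made polynomial in $1/\epsilon$?
2. Where between $1/\gamma^2$ and $1/\gamma$ does the recourse exponent of Theorem 1.2 lie?
3. Our lower bound relies on capacities. Can outliers alone be handled with logarithmic recourse at this update time?

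## A. The Cover Oracle: Proof of Lemma 2.6

We combine the ball growing of Awerbuch & Peleg (1990) with the logarithmic method of Bentley & Saxe (1980).

**Claim A.1.** *Given a set $X$ of at most $n$ points and $r\ge0$, in $O^*(|X|)$ steps we can find subsets of $X$ of diameter $O(cr/\delta)$ such that each point lies in $O(\tau\log n)$ of them, and each ball of radius $r$ in $X$ lies in one of them.*

*Proof.* We work in phases. Let $W$ be the set of points whose ball has not yet been handled. A phase starts with $U=X$ and $E=W$, and keeps the ball of every point of $E$ inside $U$.

While $E\ne\emptyset$, choose $x\in E$ and let $B_0=\{x\}$. To obtain $B_{a+1}$ from $B_a$, query each newest point of $B_a$ against the uncollected points of $U$, and collect the answers until one is farther than $cr$. Thus $B_{a+1}$ contains every point of $U$ within distance $r$ of $B_a$, and only points within distance $cr$ of $B_a$. Stop at the first even $a$ with
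$$|B_{a+2}|\le\tau|B_a|\qquad\text{and}\qquad|E\cap B_{a+2}|\le\tau|E\cap B_a| .$$
Each failure multiplies $|B_a|\cdot|E\cap B_a|$ by more than $\tau$, so $a=O(1/\delta)$.

Output $B_{a+1}$, which contains the ball of every point of $E\cap B_a$. Remove $E\cap B_a$ from $W$, remove $B_{a+1}$ from $U$, and remove $B_{a+2}$ from $E$. Any point of $E$ whose ball meets $B_{a+1}$ lies in $B_{a+2}$, so the remaining balls stay inside $U$.

The sets output in one phase are disjoint. By the first stopping condition, a phase takes $O(\tau|X|)$ steps. By the second, it removes at least a $1/\tau$ fraction of $W$. Hence there are $O(\tau\log n)$ phases. $\square$

We restart the structure every $n$ updates. The points present at a restart form the oldest *block*. Each inserted point starts a new block, and the two newest blocks, excluding the oldest, merge whenever they have equal size. There are $O(\log n)$ blocks. Deleted points stay in their blocks but are dropped from the cells.

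For each block $X$ and each scale $r\in\{0,1,2,4,\dots,\mathrm{poly}(n)\}$, apply Claim A.1 with radius $(c+1)r$. For a point $y$ in a block newer than $X$, let $a_X(y)$ be a $c$-approximate nearest neighbor of $y$ in $X$. For $y\in X$, let $a_X(y)=y$. Each output set $P$ defines the cell
$$\{y:\ a_X(y)\in P,\ \mathrm{dist}(y,a_X(y))\le cr\},$$
with a width $O(c^2r/\delta)$ that bounds its diameter. Each point lies in $O^*(1)$ cells. Only the newest block is ever rebuilt, and each point takes part in $O(\log n)$ merges between restarts. This gives the time bound.

Given $Y$, let $r\le2\,\mathrm{diam}(Y)$ be the smallest scale that is at least $\mathrm{diam}(Y)$. Let $y_0$ be the oldest point of $Y$, and let $X$ be its block. Every $y\in Y$ satisfies $\mathrm{dist}(y,a_X(y))\le cr$, so $a_X(y)$ is within distance $(c+1)r$ of $y_0$. Hence one cell of scale $r$ contains $Y$. $\square$

## B. The Extension Oracle: Proof of Lemma 2.7

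In this appendix, "client" means an unmatched client, and capacities count free slots. The *size* of an instance is its number of clients plus its total capacity.

### B.1. Selecting Facilities

For a power of two $s$, an *$s$-offer* is a pair $(Q,i)$ in which $Q$ is a cell with at least $s$ clients and $i\in Q$ is a facility of capacity at least $s$. Its *price* is $f_i+s\,w(Q)$.

For each $Q$ and $s$ we keep a heap of the eligible facilities, and for each $s$ we keep a heap of the cells. These give the cheapest $s$-offer. They take $O^*(1)$ steps to update when a point changes or is temporarily *hidden*. All hiding is undone at the end of the query.

We run one *round* for each power of two $s\le N$, in decreasing order. A round begins with all clients unhidden and with a zero counter on each. It repeats the following $\lceil5\lambda N/s\rceil$ times, or until no $s$-offer exists.

1. Take the cheapest $s$-offer $(Q,i)$, and any set $Y$ of $s$ unhidden clients in $Q$. Call $(i,Y)$ a *pick*, with the price of this offer.
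2. Add $i$ to a set $F'$, with its capacity truncated at $8s$. Hide $i$ for all remaining rounds.
3. Increment the counters of $Y$, and hide the clients whose counter reaches $\lambda$.

This takes $O^*(N)$ steps, and $F'$ has total capacity $O^*(N)$.

**Claim B.1.** *There is a matching into $F'$ of size in $[N-16N/\lambda,\,N]$ and cost $O(\kappa)\cdot\mathrm{Opt}_{\rm res}(N)$.*

*Proof.* Split an optimal matching of size $N$ into stars. Consider a star with facility $i^*$, client set $J$ of size $\ell$, and cost $c(J)$, which includes $f_{i^*}$. Let $J'$ be its $\lceil\ell/2\rceil$ clients nearest to $i^*$. They are within distance $2c(J)/\ell$ of $i^*$. So some cell $Q^*\supseteq J'\cup\{i^*\}$ has $w(Q^*)\le4\kappa\,c(J)/\ell$.

Let $s$ be the largest power of two with $2s-1\le|J'|$. Then $s\le\ell<8s$, and
$$b(J):=f_{i^*}+s\,w(Q^*)\le5\kappa\,c(J).$$

If $i^*$ is picked in round $s$ or earlier, its truncated capacity is at least $\ell$, and we keep the star. Otherwise $(Q^*,i^*)$ is an offer in round $s$ for as long as at least $s$ clients of $J'$ are unhidden. Since $|J'|\ge2s-1$, one of the following holds.

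- *Type 1.* At least $s$ clients of $J'$ each belong to $\lambda$ picks of round $s$ with price at most $b(J)$.
- *Type 2.* Round $s$ makes all its $\lceil5\lambda N/s\rceil$ picks, and each has price at most $b(J)$.

Starting from the kept stars, we replace the other stars by adding edges. The matching never has more than $N$ edges. Call a pick $(i,Y)$ of round $s$ *crowded* if $i$ currently serves more than $s/2$ clients. A crowded pick stays crowded, and an uncrowded pick has room for $\lceil s/2\rceil$ more clients.

We first process the stars of type 1. While $J$ has unserved clients, look for an uncrowded pick $(i,Y)$ of round $s$ with price at most $b(J)$ and $Y\cap J'\ne\emptyset$. Assign $\lceil s/2\rceil$ more clients of $J$ to $i$, or all that remain. The cell of the pick meets $Q^*$, so $\mathrm{dist}(i,i^*)\le2b(J)/s$. The step therefore costs at most $3b(J)$ beyond the distances of these clients to $i^*$. At most 16 steps are needed.

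If at some point there is no such pick, the star *fails*. It then has at least $\lambda s$ incidences between its clients and crowded picks of round $s$. A pick of round $s$ has only $s$ incidences. Also, distinct picks have distinct facilities. Summing over all rounds gives
$$\sum_{\text{failed stars}}\lambda s\ \le\sum_{\text{crowded picks}}s\ \le\ 2N .$$
Since $\ell<8s$, the failed stars lose at most $16N/\lambda$ clients.

Now consider a star of type 2. At any moment, at most $2N/s$ picks of round $s$ are crowded. Each client belongs to at most $\lambda$ picks of that round, so at most $2\lambda N/s$ of them have more than $s/2$ served clients in $Y$. Some pick has neither property. It can serve up to $\lceil s/2\rceil$ new clients from $Y$ at cost at most $b(J)$. At most 16 such steps add $\ell$ edges.

Each star thus contributes at most $c(J)+48\,b(J)=O(\kappa)\,c(J)$. $\square$

### B.2. Selecting Clients

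Let $u'_i$ be the truncated capacity of $i\in F'$. For each $i\in F'$ and each cell $Q\ni i$, select $\lambda u_i'$ clients of $Q$ that have not been selected yet, or all that remain. The *kernel* consists of $F'$ and the selected clients. It has size $O^*(N)$ and is found in $O^*(N)$ steps.

**Claim B.2.** *For $q:=\lceil N-17N/\lambda\rceil$, the kernel has a matching of size $q$ and cost $O(\kappa^2)\cdot\mathrm{Opt}_{\rm res}(N)$.*

*Proof.* Take the matching of Claim B.1, and consider an edge $(j,i)$ with $j$ unselected. Choose a cell $Q\ni i,j$ of width at most $\kappa\,\mathrm{dist}(i,j)$. Since $j$ was left over, the pair $(i,Q)$ selected a full $\lambda u_i'$ clients. We can therefore give every such edge a private group of $\lambda$ selected clients within distance $\kappa\,\mathrm{dist}(i,j)$ of $i$.

Replace $j$ by a member of its group that is not in the original matching. If there is none, drop the edge. The groups are disjoint, so at most $N/\lambda$ edges are dropped. $\square$

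We restrict the cells to the kernel and apply the next lemma, which is proved in Appendix C.

**Lemma B.3.** *Suppose we are given an integer $q\geq1$ and an instance of size $\mu=O^*(q)$ with $\mathrm{Opt}(q)<\infty$, together with cells as in Lemma 2.6. In $O^*(\mu)$ steps we can find, with high probability, a matching of size in $[q-q/\lambda,\,q]$ and cost $O(\kappa^2)\cdot\mathrm{Opt}(q)$.*

The resulting matching falls short of $N$ by at most $18N/\lambda=N/(6\tau)$, and it costs $O(\kappa^4)\cdot\mathrm{Opt}_{\rm res}(N)$. This proves Lemma 2.7. $\square$

## C. Solving the Kernel: Proof of Lemma B.3

We give a procedure that takes a guess $B\ge\mathrm{Opt}(q)$. In $O^*(\mu)$ expected steps, it returns a matching of the required size and of cost $O(\kappa^2)B$.

This suffices. We try all powers of two $B\le\mathrm{poly}(n)$, starting from one so small that this cost bound is below 1. Costs are integers, so that first guess handles the case $\mathrm{Opt}(q)=0$. We run each guess $O(\log n)$ times, with a time limit of twice the bound on the expectation, and keep the cheapest output of valid size.

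Fix $B\ge \mathrm{Opt}(q)$, and discard the facilities with $f_i>B$. Let $A^*$ be an optimal matching of size $q$, and let $S^*$ be its set of facilities. Put
$$\eta:=\kappa+4,\qquad\beta:=321\kappa,\qquad p:=\frac{q}{\eta\lambda\mu},$$
so that $1/p=O^*(1)$.

**Lemma C.1.** *For every $\theta=kB/q$ with $k\in\{0,\dots,\eta\lambda\}$, in $O^*(\mu)$ expected steps we can find a matching $A$ with*
$$\mathrm{cost}(A)\le\beta\big(\eta B+\theta(|A|-q)\big).\tag{1}$$

We prove this by local search on $\Phi(A):=\mathrm{cost}(A)-\theta|A|$. The *gain* of a move is the decrease in $\Phi$. A move that would not decrease $\Phi$ is not executed and has gain zero. Let $\ell_i$ be the load of $i$ in $A$, and let $r_i:=u_i-\ell_i$. A facility is *open* if $\ell_i>0$. For a set $Z$ of facilities, $f(Z)$ and $\ell(Z)$ denote sums over $Z$.

### C.1. Local Moves

The *class* of $i$ is $(\lfloor\log_2 f_i\rfloor,\lfloor\log_2\ell_i\rfloor,\lfloor\log_2 r_i\rfloor)$, with $\log_2 0=-\infty$. For each cell and class we keep a list of its facilities. For every cell containing $i$ and every class, take $2u_i$ facilities other than $i$ from the list, or all of them if there are fewer. Let $\Gamma(i)$ be the union. It is found in $O^*(u_i)$ steps.

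**Observation C.2.** *Let $Z$ be a set of at most $u_i$ facilities other than $i$. Each $t\in Z\setminus\Gamma(i)$ can be given two private substitutes in $\Gamma(i)\setminus Z$ that have the class of $t$ and lie within distance $\kappa\,\mathrm{dist}(i,t)$ of $i$.*

*Proof.* Take a cell containing $i$ and $t$ of width at most $\kappa\,\mathrm{dist}(i,t)$. Since $t$ was not taken, its list contributed $2u_i$ facilities. Choose substitutes greedily. Each other member of $Z$ blocks at most two of these facilities. $\square$

**The move Close$(s)$.** An *evacuation* of an open facility $s$ moves $x_t\le r_t$ of its clients to each $t\ne s$ and drops the other $y$ clients. Its *price* is
$$\theta y+\sum_{t:\,x_t>0}\big(f_t+x_t\,\mathrm{dist}(s,t)\big).$$
By the triangle inequality, its gain is at least $f_s$ minus its price. Let $\mathrm{ev}(s)$ be the least price of an evacuation.

**Claim C.3.** *There is a move $\mathrm{Close}(s)$ that takes $O^*(u_s)$ steps and gains at least $f_s-12\kappa\,\mathrm{ev}(s)$.*

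*Proof.* The two substitutes of a facility $t$ have total spare capacity at least $r_t$ and total opening cost at most $4f_t$. So some evacuation into $\Gamma(s)$ has price $e\le4\kappa\,\mathrm{ev}(s)$.

Try each threshold $b\in\{0,1,2,4,\dots\}$. Among the $t\in\Gamma(s)$ with $f_t\le b$ and $r_t>0$, fill the spare capacity in increasing order of the unit price $f_t/r_t+\mathrm{dist}(s,t)$. Treat dropping as an option of unit price $\theta$ and unlimited capacity.

Consider the smallest $b$ that admits all facilities of the evacuation of price $e$. Then $b\le2e$, and the unit prices that we pay sum to at most $e$. At most one facility is filled only partly, and it adds at most $b$. The best threshold therefore gives a price of at most $3e$. $\square$

**The move Absorb$(t)$.** This move closes a set of open facilities and sends all their clients to $t$.

**Claim C.4.** *There is a move $\mathrm{Absorb}(t)$ that takes $O^*(u_t)$ steps and, for every set $Z\not\ni t$ of open facilities with $\ell(Z)\le r_t/2$, gains at least*
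$$\tfrac14f(Z)-\kappa\sum_{s\in Z}\ell_s\,\mathrm{dist}(s,t)-f_t .$$

*Proof.* Consider the knapsack problem with capacity $r_t$ whose items are the open $s\in\Gamma(t)$, with weight $\ell_s$ and profit $f_s-\ell_s\,\mathrm{dist}(s,t)$. Replace each $s\in Z\setminus\Gamma(t)$ by one of its substitutes. The substitute has weight at most $2\ell_s$ and profit at least $f_s/2-2\kappa\,\ell_s\,\mathrm{dist}(s,t)$. The resulting set fits in the knapsack. The standard greedy algorithm finds at least half the optimal profit, and the gain is at least that profit minus $f_t$. $\square$

Executing either move at a facility $i$ changes $O(u_i)$ assignments and classes, which also takes $O^*(u_i)$ steps.

### C.2. The Global Move

Let $\hat d(j,i):=\mathrm{dist}(j,i)$ if $A$ assigns $j$ to $i$. Otherwise let $\hat d(j,i)$ be the least width of a cell containing both. Thus $\mathrm{dist}\le\hat d\le\kappa\,\mathrm{dist}$. For a set $R$ of facilities, define
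$$v(R):=\max_{A'}\big(\theta|A'|-\hat d(A')\big)-\big(\theta|A|-\mathrm{conn}(A)\big),$$
where $A'$ may use the slots occupied in $A$ and all slots of the facilities in $R$.

In a bipartite graph, the maximum weight of a matching is a monotone submodular function of the set of available vertices on one side (Shapley, 1962). Hence $v$ is monotone and submodular.

A maximizer $A'$ is given by a minimum-cost flow in a network with $O^*(\mu)$ arcs. The source sends at most one unit to each client, at cost $-\theta$. Each client has an arc to its current facility, and an arc of cost $w(Q)$ to each cell $Q$ containing it. Each cell has free arcs to its facilities. Each facility has an arc to the sink whose capacity is its number of available slots. After scaling, all data are polynomially bounded integers.

An exact minimum-cost flow with $m$ arcs, integer capacities at most $U$ and integer costs at most $C$ in absolute value can be computed in $m^{1+o(1)}\log U\log C$ time (van den Brand et al., 2023). Here this is $O^*(\mu)$.

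**The move Augment$(R)$.** Compute $A'$. The *value* of a component of $A\oplus A'$ is the change in $\theta|\cdot|-\hat d(\cdot)$ when it is switched. Each value is nonnegative, because $A'$ is optimal.

A component contains at most one slot that is free in $A$. Indeed, such a slot is an endpoint with an $A'$-edge, and a path between two slots begins and ends with edges of different matchings. Let $g_i$ be the total value of the components that contain a free slot of $i$. The move switches these components for every $i$ with $g_i>f_i$. It also switches all components that contain no free slot.

The gain is at least $\sum_i\max(0,g_i-f_i)$. The gain of $\mathrm{Augment}(\emptyset)$ is at least $v(\emptyset)$.

**Claim C.5.** *Let $R$ contain each facility independently with probability $p$. The expected gain of $\mathrm{Augment}(R)$ is at least $p\,(v(S^*)-v(\emptyset)-2B)$.*

*Proof.* Let $R_0:=R\setminus S^*$. In $A'$, undo the components that contain a free slot of a facility in $S^*$. The result is admissible for $v(R_0)$, so
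$$\sum_{i\in R\cap S^*}g_i\ \ge\ v(R)-v(R_0).$$
The gain is therefore at least $v(R)-v(R_0)-f(R\cap S^*)$.

Condition on $R_0$. The function $\psi(X):=v(R_0\cup X)-v(R_0)$ on subsets of $S^*$ is submodular, with $\psi(\emptyset)=0$. Hence $\mathbb E\,\psi(R\cap S^*)\ge p\,\psi(S^*)$ (Feige et al., 2011). To see this, add the elements in a fixed order and note that the marginal value of a sampled element is at least its marginal value given all its predecessors. By monotonicity, $\psi(S^*)\ge v(S^*)-v(R_0)$.

Each additional slot raises $v$ by at most $\theta$. So $\mathbb E\,v(R_0)\le v(\emptyset)+\theta p\mu\le v(\emptyset)+B$. Finally, $\mathbb E\,f(R\cap S^*)\le pB$. $\square$

### C.3. Proof of Lemma C.1

Let $G$ be the sum of the gains of all Close and Absorb moves, plus the gain of $\mathrm{Augment}(\emptyset)$, plus $1/p$ times the expected gain of $\mathrm{Augment}(R)$.

**Claim C.6.** *If $G\le B$, then $A$ satisfies (1).*

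*Proof.* Claim C.5 gives $v(S^*)\le3B$. Put $\Lambda:=(\kappa+3)B+\theta(|A|-q)$.

*Connection cost.* The matching $A^*$ is admissible for $v(S^*)$, and $\hat d(A^*)\le\kappa B$. Hence $\mathrm{conn}(A)\le\Lambda$. In particular, $\Lambda\ge0$.

Let $W^+$ and $W^-$ count the paths of $A\oplus A^*$ whose switching increases and decreases $|A|$, respectively. Switching only the former gives $\theta W^+-\kappa B\le v(S^*)\le3B$. Since $W^--W^+=|A|-q$, we obtain $\theta W^-\le\Lambda$.

*Routing the clients of the other facilities.* Call an open facility outside $S^*$ a *sender*. Each occupied slot of a sender $s$ starts a path of $A\oplus A^*$. That path ends either at a free slot of some $t\in S^*$, or at a client. In the second case it is counted in $W^-$. Let $x_{st}$ and $y_s$ count these paths. Then $y_s+\sum_tx_{st}=\ell_s$ and $\sum_sx_{st}\le r_t$. By the triangle inequality,
$$H:=f(S^*)+\sum_{s,t}x_{st}\,\mathrm{dist}(s,t)+\theta\sum_sy_s\ \le\ B+2\Lambda .$$

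By shifting flow around cycles in the cheaper direction, we may assume that the support of $x$ is a forest. Root each tree that has an edge at a vertex of $S^*$. For a sender $s$ with parent $t$, put $a_s:=x_{st}$ and $e_s:=a_s\,\mathrm{dist}(s,t)$. For an isolated sender, put $e_s:=0$. Also put
$$h_s:=\theta y_s+\sum_{t'\text{ child of }s}\big(f_{t'}+x_{st'}\,\mathrm{dist}(s,t')\big).$$
Then $\sum_s(h_s+e_s)\le H$. An isolated sender has $\mathrm{ev}(s)\le h_s$, and a sender with parent $t$ has
$$\mathrm{ev}(s)\le h_s+e_s+f_t.\tag{2}$$

*Opening cost.* Fix $t\in S^*$. Call a child $s$ of $t$ *light* if $a_s<\ell_s/2$, and *heavy* otherwise.

Sort the light children by increasing $a_s$. For the last one we use (2). Any other light child $s$ has a successor $s'$ with $a_s\le a_{s'}<\ell_{s'}-a_{s'}$. So the $a_s$ clients that $s$ would send to $t$ can use the children and the drops of $s'$ instead. Measuring the distances through $t$ and $s'$ gives
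$$\mathrm{ev}(s)\le h_s+e_s+e_{s'}+h_{s'} .$$

The heavy children have total load at most $2r_t$. At most seven of them have $\ell_s>r_t/4$, and for these we use (2).

Over all senders considered so far, the values $\mathrm{ev}(s)$ sum to at most $2H+8f(S^*)\le10H$. By Claim C.3, their opening costs sum to at most $120\kappa H$ plus the gains of the Close moves.

Pack the remaining heavy children of $t$ greedily, ending a group as soon as its load exceeds $r_t/4$. This gives at most eight groups, each of load at most $r_t/2$. For a heavy child, $\ell_s\,\mathrm{dist}(s,t)\le2e_s$. By Claim C.4, each group $Z$ satisfies
$$f(Z)\le4\cdot\text{gain of }\mathrm{Absorb}(t)+4f_t+8\kappa\sum_{s\in Z}e_s .$$

Adding these bounds over all $t$, the senders cost at most $32G+160\kappa H$ to open. The other open facilities lie in $S^*$ and cost at most $B$. Therefore
$$\mathrm{cost}(A)\le\Lambda+33B+160\kappa(B+2\Lambda)\le\beta(B+\Lambda),$$
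which is (1). $\square$

The search starts from $A=\emptyset$. Let $m$ be the number of facilities. While (1) fails, we choose uniformly among the $2m+2$ moves $\mathrm{Close}(i)$, $\mathrm{Absorb}(i)$, $\mathrm{Augment}(\emptyset)$ and $\mathrm{Augment}(R)$, with a fresh sample $R$. Close does nothing at a facility that is not open.

By Claim C.6, each iteration gains at least $pB/(2m+2)$ in expectation. The potential $\Phi$ starts at zero and never falls below $-\theta\mu\ge-B/p$. So the expected number of iterations is at most $(2m+2)/p^2$.

The running times of all $2m+2$ moves sum to $O^*(\mu)$. Given the past, an iteration therefore takes $O^*(\mu)/(2m+2)$ steps in expectation. The expected total is $O^*(\mu)$, which proves Lemma C.1. $\square$

### C.4. Reaching the Target Size

This step follows Dabas (2026). For $k=0,\dots,\eta\lambda$, let $A_k$ satisfy (1) for $\theta_k=kB/q$, with $A_0=\emptyset$. Costs are nonnegative, so
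$$\theta_k\,(q-|A_k|)\le\eta B.\tag{3}$$
In particular, $|A_{\eta\lambda}|\ge q-q/\lambda$. By (1), every $A_k$ of size at most $q$ costs at most $\beta\eta B$. If $|A_{\eta\lambda}|\le q$, we return it.

Otherwise there are consecutive matchings $A=A_k$ and $A'=A_{k+1}$ with $|A|\le q<|A'|$. Put $\xi:=(q-|A|)/(|A'|-|A|)<1$. Then $\xi(|A'|-q)\le q-|A|$, so (1) and (3) give
$$\xi\cdot\mathrm{cost}(A')\le\beta\big(\eta B+\theta_{k+1}(q-|A|)\big)\le\beta(2\eta+1)B .$$

There are at least $|A'|-|A|$ augmenting paths in $A\oplus A'$. Group them by the facility of their terminal slot. The *weight* of a group is that facility's opening cost plus the length of the group's $A'$-edges. The weights sum to at most $\mathrm{cost}(A')$.

Switch $q-|A|$ paths, taking the groups in increasing order of weight per path. From the last group, take the paths whose $A'$-edges have the least total length. Only the last group can be partial, and its opening cost is at most $B$. So the cost rises by at most $\xi\cdot\mathrm{cost}(A')+B$. The result has size $q$ and cost $O(\beta\eta)B=O(\kappa^2)B$. This proves Lemma B.3. $\square$

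## D. Bounds on the Recourse: Proof of Theorem 1.2

### D.1. The Upper Bound

The argument adapts the batched Permutation algorithm (Gupta et al., 2020). We restart every $n$ updates, which adds $O(1)$ amortized recourse.

Between restarts, a deleted client stays in the instance, and we add a unit-capacity facility of cost zero at its location. This amounts to giving it penalty zero. The optimum is unchanged, and the conversion in Lemma 2.1 recovers a solution for the true clients. The instance now has at most $2n$ points and only insertions.

Use the schedule of Algorithm 1 with $\delta=\epsilon$ and with $2n$ in place of $n$. For each $h$, also keep a matching $V_h$ that covers the same clients and slots as $M_{\ge h}$, where $V_{L+1}=\emptyset$. If $N_h\le0$, set $V_h=V_{h+1}$. Otherwise rebuild layer $h$ as follows.

1. Compute a 6-approximate matching $A_h$ of size $K-2(\tau^h-1)$ for the *whole* instance, using the deterministic polynomial-time algorithm of Dabas (2026, Theorem 1.1).
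2. Choose $N_h$ augmenting paths of $V_{h+1}\oplus A_h$, and switch them to obtain $V_h$.
3. Let $M_h$ match the two endpoints of each chosen path.

As in Lemma 2.9, the solution is feasible and the amortized recourse is $O(L\tau)$. As in Lemma 2.8, $\mathrm{cost}(A_h)\le6\,\mathrm{Opt}$ until the next rebuild of layer $h$.

The triangle inequality gives $\mathrm{conn}(M_h)\le\mathrm{conn}(V_h\oplus V_{h+1})$. Along the sequence $V_{L+1},\dots,V_0$, an edge can leave only after it has entered, and the edges that enter at step $h$ belong to $A_h$. Hence $\sum_h\mathrm{conn}(M_h)\le2\sum_h\mathrm{conn}(A_h)$. Every facility of $M_h$ is used by $A_h$. The total cost is therefore at most $12(L+1)\,\mathrm{Opt}$. $\square$

### D.2. The Lower Bound

We use square-root cancellation between scales, which also drives the lower bound of Peserico & Scquizzato (2021) for online matching. We work on $[0,1]$; scaling by $2\tau^L$ makes all distances integers.

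Let $L=\lceil16\gamma^2\rceil$, and let $\tau$ be a large even integer. For $k=1,\dots,L$, divide $[0,1]$ into $\tau^k$ equal blocks. Let $\psi_k$ be $+1$ on the left half of each block and $-1$ on the right half. These functions are orthonormal.

A block $[a,b]$ with midpoint $c$ has four unit-capacity facilities, at $a,c,c,b$. Level $k$ has a sign $\sigma_k$. Each of its blocks has clients at $a,a,b,b$ if $\sigma_k=1$, and four clients at $c$ if $\sigma_k=-1$. Thus $n\le16\tau^L$.

For almost every $x$, the number of clients minus the number of facilities in $[0,x]$ is $\varphi(x)=\sum_k\sigma_k\psi_k(x)$. Hence
$$\mathrm{Opt}=\int_0^1|\varphi|\le\|\varphi\|_2=\sqrt L .$$

In round $t=0,\dots,T-1$, where $T\ge8\tau^L$, we set $\sigma_k=(-1)^{\lfloor t/\tau^k\rfloor}$. A sign is flipped by deleting $4\tau^k$ clients and then inserting as many. There are at most $8LT$ updates in total. Let $M^t$ be the matching at the end of round $t$, and put $\Delta_t:=|M^t\oplus M^{t-1}|$.

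For an edge $e$ of length $|e|$ from a client at $x$ to a facility at $y$, let $\chi_e:=\mathbf 1_{[x,1]}-\mathbf 1_{[y,1]}$. Then $\sum_{e\in M^t}\chi_e=\varphi$, and so
$$\sum_{e\in M^t}\langle\chi_e,\psi_k\rangle=\sigma_k,\qquad\text{while}\qquad|\langle\chi_e,\psi_k\rangle|\le\min(|e|,\tau^{-k}).$$

Let $m_k(t)$ be the total length of the edges of $M^t$ whose length lies in $(\tau^{-k-1/2},\tau^{-k+1/2}]$. These ranges are disjoint, so $\sum_km_k(t)\le\gamma\sqrt L\le L/4$. Longer edges contribute at most $\tau^{-1/2}L/4$ in absolute value to the sum for $\sigma_k$. Each shorter edge contributes at most $\tau^{-k-1/2}$.

The sign $\sigma_k$ changes by 2 between rounds $t$ and $t+\tau^k$. Edges common to both matchings cancel, so
$$2\le m_k(t)+m_k(t+\tau^k)+\tfrac12L\tau^{-1/2}+\tau^{-k-1/2}\sum_{t<t'\le t+\tau^k}\Delta_{t'} .$$
Sum this over $k$ and over $0\le t<T-\tau^k$. For $\tau\ge4L^2$ we obtain
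$$\tfrac74LT\le\tfrac12LT+\tfrac14LT+L\tau^{-1/2}\sum_t\Delta_t ,$$
that is, $\sum_t\Delta_t\ge T\sqrt\tau$.

Each update accounts for at most one changed edge, and each reassignment for at most two. The amortized recourse is therefore at least $\sqrt\tau/(16L)-1/2=n^{\Omega(1/\gamma^2)}$. The argument applies to every sequence of $\gamma$-approximate solutions, so it also covers randomized and offline algorithms. $\square$
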